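# Exact Regret of Stochastic Bandits under Probabilistic Unbounded Adversarial Attack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic bandits in which an adversary alters each observed reward with probability $\rho$, by an arbitrary and adaptively chosen amount. Guan et al. (2020) obtained $\mathcal O(\log T)$ regret in this model. The exact leading constant has since been obtained for Gaussian rewards with known variance, known $\rho$, and attack distributions fixed in advance. We give two algorithms that remove these restrictions. The first, med-KL-UCB, needs no knowledge of $\rho$ or of the reward distributions. It works under a weaker assumption than that of Guan et al., reduces their leading constant by a factor of at least four, and matches a new distribution-free lower bound. The second, rob-IMED, exploits any given model class. It attains the optimal constant against adaptive attacks for bounded, heavy-tailed and symmetric location-scale rewards, and the optimal per-arm constant for Gaussian rewards with unknown $\rho$. For several of these classes it is also optimal against each individual stationary attack. Both algorithms attain the exact trade-off between the leading constant and the polynomial tail of the regret.

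## 1 Introduction

A bandit player learns from reported rewards, so it can be misled by anyone who tampers with the reports. We consider an adversary that gains control of each report with probability $\rho$ and may then change it without limit. The closest results on this problem are the following.

- *Adaptive attacks and nonparametric rewards.* Guan et al. (2020) proposed med-E-UCB and med-$\epsilon$-greedy. Both have pseudo-regret $\mathcal O(\log T)$, and regret $\mathcal O(\log T+1/\delta)$ with probability $1-\delta$. They are tuned using $\rho$ and a quantile separation margin.
- *Stationary attacks and finite-variance rewards.* Basu, Maillard and Mathieu (2022) proposed HuberUCB for known $\rho$ and proved lower bounds, without matching the constant.
- *Non-adaptive attacks and Gaussian rewards.* Agrawal et al. (2024) proved a lower bound for general reward families. Their algorithm CRIMED matches it, in the worst case over attacks, for Gaussian rewards with known variance and known $\rho<1/2$. To our knowledge this is the sharpest existing result.

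These results leave open the optimal constant beyond Gaussian rewards, the cost of not knowing $\rho$, and the value of adaptivity to the adversary. The difficulty is that an adaptive attack makes the observations dependent, and their empirical distribution need not converge.

### 1.1 Our Contributions

- We give explicit finite-time bounds for **med-KL-UCB**, which uses no information about the instance (Theorems 1 and 2). Its constant is optimal among distribution-free algorithms, including those that know $\rho$ (Theorem 5).
- We propose **rob-IMED** and bound its regret for an arbitrary model class under adaptive attacks (Theorems 3 and 4).
- We prove matching lower bounds for a broad collection of reward families (Theorem 6). In the Gaussian setting of CRIMED, we obtain its worst-case constant against adaptive attacks, together with the optimal constant for every stationary attack. The latter can be smaller by an arbitrarily large factor.
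- We determine the optimal exploration rate for Gaussian rewards when $\rho$ is unknown (Theorem 7).
- For every $\gamma\ge1$, we replace the $1/\delta$ term of Guan et al. by $\delta^{-1/\gamma}$, uniformly in time. This multiplies the leading constant by $\gamma$, which we show is necessary.

All proofs are in the supplementary materials.

### 1.2 Related Works

**Corrupted bandits.** Lykouris, Mirrokni and Paes Leme (2018) studied attacks with a bounded total budget. Contamination of a fraction of the rewards was studied for regret by Kapoor, Patel and Kar (2019) and Niss and Tewari (2020), and for best-arm identification by Altschuler, Brunel and Malek (2019).

**Optimal algorithms without attacks.** Our lower bounds use the change of measure of Lai and Robbins (1985). Our indices build on KL-UCB (Garivier and Cappé 2011) and, as CRIMED does, on IMED (Honda and Takemura 2015). General reward classes without attacks are treated by Panda and Agrawal (2026) and in arXiv:2612.15875. The attack-free trade-off between expected regret and tail exponent is due to Fan and Glynn (2021).

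**Quantiles and robust tests.** Optimistic quantile indices appear in Szörényi et al. (2015). KL-based and mixture-based confidence bounds for quantiles appear in Torossian, Garivier and Picheny (2019) and Howard and Ramdas (2022). Our first index is of this kind, and our contribution there is its exact optimality under attack. Our second index uses the test of Hoeffding (1965) on growing partitions, as in Tusnády (1977). The use of convexity to control an adaptive adversary follows ideas from robust testing (Huber 1965; Brandão et al. 2014; Saha and Ramdas 2024).

## 2 Problem Formulation

An *instance* $\nu=(F_1,\dots,F_K;\rho)$ consists of $K\ge 2$ distributions on $\mathbb R$ with finite means $\mu_k$, and an attack probability $\rho\in[0,1/2)$. The arm $i^*$ with the largest mean is unique, and the subscript $*$ stands for $i^*$. Let $\Delta_j=\mu_*-\mu_j$ and $\Delta_{\min}=\min_{j\ne i^*}\Delta_j$.

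In round $t$ the player pulls an arm $I_t$. Let $\mathcal G_t$ be the $\sigma$-field generated by $I_t$ and everything before round $t$. Given $\mathcal G_t$, a clean reward $\tilde X_t\sim F_{I_t}$ and a coin $B_t\sim\mathrm{Bernoulli}(\rho)$ are drawn independently. The player sees only
$$X_t=\tilde X_t+B_t\eta_t .$$
The real number $\eta_t$ may depend on $\mathcal G_t$, on $\tilde X_t$ and on fresh randomness. With $N_k(t)$ the number of pulls of arm $k$ up to round $t$, the regret and pseudo-regret are
$$R_T=\sum_{j\ne i^*}\Delta_jN_j(T),\qquad \bar R_T=\mathbb E R_T .$$

Let $\mathcal M$ be the compact metrizable space of probability measures on $[-\infty,\infty]$ with the weak topology. Under every attack, the law of $X_t$ given $\mathcal G_t$ belongs to $C_\rho(F_{I_t})$, where
$$C_\rho(F)=\{P\in\mathcal M:P\ge(1-\rho)F\}.$$
This set is convex, and the relation $P\ge(1-\rho)F$ is preserved under joint limits in $(P,\rho,F)$. The smallest measure dominating $F$ and $G$, written $F\vee G$, has mass $1+\mathrm{TV}(F,G)$. Hence
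$$C_\rho(F)\cap C_\rho(G)\neq\emptyset\iff \mathrm{TV}(F,G)\le\rho/(1-\rho).\tag{1}$$

A *stationary attack* replaces each attacked reward of arm $k$ by an independent draw from a fixed distribution $H_k$ on $\mathbb R$. We identify it with the tuple $P$ of observed laws $P_k=(1-\rho)F_k+\rho H_k$.

**Notations:** $\mathrm{KL}$ is relative entropy and $\mathrm{kl}$ is its Bernoulli version. Let $d(p)=\mathrm{kl}(p,1/2)$ for $p\ge1/2$, and $d(p)=0$ otherwise. We write $P\varphi=\int\varphi\,dP$, and $\mathrm{cl}$ denotes weak closure. The empirical law of the first $n$ observations of arm $k$ is $\hat P_{k,n}$. Statements about it range over those $n$ that the arm actually reaches. Both algorithms take a parameter $\gamma\ge1$ and use
$$f(t)=\gamma\log t+\sqrt{\log t},\qquad t\ge1 .$$
Finally, $\Phi$ is the standard Gaussian CDF and $b(\rho)=\Phi^{-1}\big(\frac1{2(1-\rho)}\big)$.

## 3 Median-based KL-UCB

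### 3.1 Algorithm Overview

A confidence bound for a clean mean must allow for a bias that depends on $\rho$. Ranking the arms requires less, namely a confidence bound for the median of the *observed* rewards. We obtain one by inverting a sign test. The resulting index is an order statistic or $+\infty$. It is infinite whenever the arm has too few samples, so no separate exploration schedule is needed.

> **Algorithm 1: med-KL-UCB.** Input: $K$, $\gamma$.
>
> 1. Pull each arm once.
> 2. In round $t>K$, compute for each arm $k$, with $n=N_k(t-1)$,
> $$U_k(t)=\sup\Big\{x\in\mathbb R:\ n\,d\big(\hat P_{k,n}((-\infty,x))\big)\le f(t)+\log(n+1)\Big\}.$$
> 3. Pull an arm maximizing $U_k(t)$.

### 3.2 Analysis of Regret

Define
$$x_*=\max\{x:(1-\rho)F_*([x,\infty))\ge\tfrac12\},\qquad p_j=(1-\rho)F_j((-\infty,x_*)).$$
The maximum exists because $\rho<1/2$ and $x\mapsto F_*([x,\infty))$ is left-continuous.

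**Assumption 1.** $p_j>1/2$ for all $j\ne i^*$.

Under this assumption the adversary cannot reverse the order of the medians. No density or tail condition is imposed. The analysis rests on the following bound.

**Lemma 1 (Sign concentration).** *Let $W_0=\sup_n\big[n\,d(\hat P_{*,n}((-\infty,x_*)))-\log(n+1)\big]$. Under every attack, $\mathbb P(W_0>w)\le e^{-w}$ for all $w\ge0$.*

For $\varepsilon\in(0,1)$, put
$$a_j=\varepsilon(p_j-\tfrac12),\qquad d_j=d(p_j-a_j),\qquad n_j(T)=\frac{f(T)+\log(1/(\varepsilon d_j))}{(1-\varepsilon)d_j}.$$

**Theorem 1.** *Under Assumption 1, for every attack, every $T$ and every $\varepsilon\in(0,1)$, med-KL-UCB satisfies*
$$\bar R_T\le\sum_{j\ne i^*}\Delta_j\Big(n_j(T)+\frac1{2a_j^2}+3\Big).$$
*In particular, $\displaystyle\limsup_{T\to\infty}\frac{\bar R_T}{\log T}\le\gamma\sum_{j\ne i^*}\frac{\Delta_j}{d(p_j)}$.*

Guan et al. require $\rho<s$, where each of their two assumptions provides a point $x$ with $F_*([x,\infty))\ge\frac12+s$ and $F_j((-\infty,x))\ge\frac12+s$ for all $j\ne i^*$. Since $(1-\rho)(\frac12+s)\ge\frac12+s-\rho$, this gives $x_*\ge x$ and $p_j\ge\frac12+s-\rho$. So Assumption 1 holds, and Pinsker's inequality gives
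$$\frac1{d(p_j)}\le\frac1{2(s-\rho)^2}.$$
In both of their pseudo-regret bounds, the coefficient of $\Delta_j\log T$ exceeds $2/(s-\rho)^2$. With $\gamma=1$, Theorem 1 improves it by a factor of at least four.

The next result holds for all horizons simultaneously.

**Theorem 2.** *Under Assumption 1, for every attack and all $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$, med-KL-UCB satisfies for all $T$*
$$R_T\le\sum_{j\ne i^*}\Delta_j\Big(n_j(T)+\frac{\log(2K/\delta)}{2a_j^2}+(2/\delta)^{1/\gamma}\Big).$$

For Gaussian arms, Assumption 1 gives the exact tolerable attack probability.

**Corollary 1.** *Let $F_k=\mathcal N(\mu_k,\sigma^2)$. Theorems 1 and 2 hold with $p_j=(1-\rho)\Phi(\Delta_j/\sigma-b(\rho))$ whenever*
$$\rho<1-\frac1{2\Phi(\Delta_{\min}/(2\sigma))}.$$
*If this inequality fails, every algorithm has $\bar R_T\ge\Delta_{\min}T/2$ under some stationary attack, either on this instance or on the one with its best two arms exchanged.*

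At $\Delta_{\min}=2\sigma$ the threshold is about $0.406$, against $0.191$ in Guan et al. The threshold itself was identified by Agrawal et al. (2024), whose algorithm uses $\rho$ and $\sigma$. Corollary 1 reaches it using neither.

## 4 Robust IMED

### 4.1 Algorithm Overview

Suppose now that the player knows a class $\mathcal V$ containing the instance. The class is arbitrary, and its members may have different attack probabilities. The observed laws compatible with arm $j$ being optimal form the set
$$\mathcal A_j=\bigcup\Big\{\prod_kC_{\rho'}(F_k'):\ (F_1',\dots,F_K';\rho')\in\mathcal V\text{ has optimal arm }j\Big\}.$$

We measure the evidence against $\mathcal A_j$ on a slowly growing histogram. Let $\Pi_n$ partition $[-\infty,\infty]$ into $\lceil\sqrt n\rceil$ intervals whose images under $\arctan$ have equal length. Put
$$\mathrm{KL}_n(P,Q)=\sum_{A\in\Pi_n}P(A)\log\frac{P(A)}{Q(A)},\qquad g(n)=(\lceil\sqrt n\rceil+1)\log(n+1),$$
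$$e_{k,n}(Q)=\big[n\,\mathrm{KL}_n(\hat P_{k,n},Q)-g(n)\big]_+ .$$
The penalty $g(n)=o(n)$ pays for all histograms that the adversary could produce.

> **Algorithm 2: rob-IMED.** Input: $K$, $\gamma$, $\mathcal V$.
>
> 1. Pull each arm once.
> 2. In round $t>K$, compute for each arm $j$
> $$Z_j(t)=\inf_{Q\in\mathcal A_j}\ \max_k\ e_{k,N_k(t-1)}(Q_k).$$
> 3. Pull an arm minimizing $Z_j(t)+f(N_j(t-1))$.

We use $\inf\emptyset=\infty$. We make no claim that $Z_j$ is efficiently computable for a general class.

### 4.2 Analysis of Regret

Let $\mathcal S=\prod_k\mathcal S_k$, where each $\mathcal S_k\subseteq C_\rho(F_k)$ is nonempty, closed and convex. An attack is *confined to $\mathcal S$* if the law of $X_t$ given $\mathcal G_t$ always lies in $\mathcal S_{I_t}$. Every attack is confined to $\mathcal C=\prod_kC_\rho(F_k)$, and a stationary attack $P$ is confined to $\{P\}$. The algorithm does not know $\mathcal S$. Define
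$$D_j(\mathcal S)=\inf\{\mathrm{KL}(P_j,Q_j):\ P\in\mathcal S,\ Q\in\mathrm{cl}\,\mathcal A_j,\ Q_*=P_*\}.\tag{2}$$

**Assumption 2.** $\nu\in\mathcal V$, and $D_j(\mathcal S)>0$ for all $j\ne i^*$.

This says that observations of arms $i^*$ and $j$ suffice to rule out that $j$ is optimal. Section 5 verifies it for concrete classes.

**Theorem 3.** *Under Assumption 2, rob-IMED satisfies, uniformly over attacks confined to $\mathcal S$,*
$$\limsup_{T\to\infty}\frac{\mathbb EN_j(T)}{\log T}\le\frac{\gamma}{D_j(\mathcal S)}\quad(j\ne i^*),\qquad\limsup_{T\to\infty}\frac{\bar R_T}{\log T}\le\gamma\sum_{j\ne i^*}\frac{\Delta_j}{D_j(\mathcal S)}.$$

The same leading constant holds with high probability.

**Theorem 4.** *Under Assumption 2, for each $\varepsilon>0$ there is a constant $M=M(\mathcal V,\nu,\mathcal S,\gamma,\varepsilon)$ with the following property. For every attack confined to $\mathcal S$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, rob-IMED satisfies for all $T$*
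$$R_T\le\Big(\gamma\sum_{j\ne i^*}\frac{\Delta_j}{D_j(\mathcal S)}+\varepsilon\Big)\log T+M\delta^{-1/\gamma}.$$

## 5 Lower Bounds and Comparison among Algorithms

Call an algorithm *$\gamma$-reliable on $\mathcal V$* if, for every instance in $\mathcal V$, every stationary attack and every $\beta<\gamma$,
$$\mathbb P(N_*(T)\le T/2)=\mathcal O(T^{-\beta}).$$
This event forces $R_T\ge\Delta_{\min}T/2$. By Markov's inequality, an algorithm whose pseudo-regret is always $T^{o(1)}$ is $1$-reliable. An algorithm with regret $\mathcal O(\log T+\delta^{-1/\gamma})$ with probability $1-\delta$, for all $\delta$, is $\gamma$-reliable: take $\delta$ to be a large multiple of $T^{-\gamma}$. Both of our algorithms are therefore $\gamma$-reliable on their respective classes below.

### 5.1 Distribution-free Rewards

**Theorem 5.** *Fix $\rho\in(0,1/2)$, and let $\mathcal V$ consist of all instances with attack probability $\rho$ that satisfy Assumption 1. Let $\nu\in\mathcal V$ have $F_j(\{x_*\})=0$ for $j\ne i^*$. Consider the attack that reports $x_*-1$ on the optimal arm and $x_*+1$ on the others. Every $\gamma$-reliable algorithm satisfies*
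$$\liminf_{T\to\infty}\frac{\bar R_T}{\log T}\ge\gamma\sum_{j\ne i^*}\frac{\Delta_j}{d(p_j)}.$$

This matches Theorem 1. On this class, knowing $\rho$ does not improve the worst-case constant.

### 5.2 General Reward Families

Fix $\rho\in(0,1/2)$ and a family $\mathcal F$ of reward distributions. By (1), some separation between arms is necessary. We express it through two weakly continuous functions $\ell,u:\mathcal F\to\mathbb R$. Let $\mathcal V(\mathcal F,\rho)$ consist of the instances with attack probability $\rho$, arms in $\mathcal F$, and $\ell(F_*)>u(F_j)$ for all $j\ne i^*$.

**Assumption 3.**

- (a) If $\ell(F)>u(G)$, then $F$ has a larger mean than $G$, and $C_\rho(F)\cap C_\rho(G)=\emptyset$.
- (b) Every $F\in\mathcal F$ with $\ell(F)<\sup\ell$ is a total-variation limit of members $G$ with $\ell(G)>\ell(F)$.
- (c) Every law in $\mathrm{cl}\,\mathcal F\setminus\mathcal F$ is singular to every member of $\mathcal F$.

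Define
$$h(P)=\inf\{u(G):G\in\mathcal F,\ P\in C_\rho(G)\},$$
$$J(P,x)=\inf\{\mathrm{KL}(P,Q):G\in\mathcal F,\ \ell(G)>x,\ Q\in C_\rho(G)\},$$
and their worst-case versions
$$h_*=\inf_{P\in C_\rho(F_*)}h(P),\qquad J_j=\inf_{P\in C_\rho(F_j)}J(P,h_*).$$

**Theorem 6.** *Under Assumption 3, every $\nu\in\mathcal V(\mathcal F,\rho)$ satisfies Assumption 2 with $\mathcal S=\mathcal C$. If also $u(F_*)<\sup\ell$, the following hold.*

1. *We have $D_j(\mathcal C)=J_j$, and every $\gamma$-reliable algorithm satisfies*
$$\sup_{\text{stationary attacks}}\ \liminf_{T\to\infty}\frac{\bar R_T}{\log T}\ge\gamma\sum_{j\ne i^*}\frac{\Delta_j}{J_j}.$$
2. *Let $P$ be a stationary attack in which each $P_j$, $j\neq i^*$, is singular to every law in $\mathrm{cl}\,\mathcal F\setminus\mathcal F$. Under $P$, rob-IMED satisfies*
$$\lim_{T\to\infty}\frac{\bar R_T}{\log T}=\gamma\sum_{j\ne i^*}\frac{\Delta_j}{J(P_j,h(P_*))},$$
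*and no $\gamma$-reliable algorithm has a smaller limit inferior.*

Part 1 matches Theorem 3. In the worst case, adaptive attacks therefore force the same leading constant as stationary ones.

**Corollary 2.** *Assumption 3 holds in the following cases.*

1. *$\mathcal F$ is convex and weakly compact, and the mean $\mu$ is weakly continuous on it. Take $\ell=\mu$ and $u=\mu+\kappa$, where*
$$\kappa=\sup\{|\mu(F)-\mu(G)|:F,G\in\mathcal F,\ \mathrm{TV}(F,G)\le\rho/(1-\rho)\}.$$
*Examples are Bernoulli laws, all laws on $[0,1]$, and all laws with $\mathbb E|X|^{1+\alpha}\le v$ for fixed $\alpha,v>0$.*
2. *$\mathcal F$ is the location or location-scale family of a law $F_0$ with finite mean and a positive density symmetric about $0$. Take $\ell=\mu-\sigma b_0$ and $u=\mu+\sigma b_0$, where $\sigma$ is the scale and $(1-\rho)F_0((-\infty,b_0])=1/2$. This includes Gaussian arms with unknown, unequal variances.*

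*The singularity condition in Theorem 6(2) holds for every stationary attack in case 1 and for location families. For location-scale families it holds whenever the $P_j$ have no atoms.*

**Comparison with CRIMED.** For unit-variance Gaussians, (1) gives $h_*=\mu_*-b(\rho)$, so
$$J_j=\inf\{\mathrm{KL}(P,Q):P\in C_\rho(\mathcal N(\mu_j,1)),\ Q\in C_\rho(\mathcal N(m,1)),\ m>\mu_*\}.$$
By Lemma 6 below, allowing $m=\mu_*$ does not change this value. It is thus the corrupted divergence in the bounds of Agrawal et al. (2024).

Theorem 6(2) can be much stronger than this worst-case guarantee. For example, suppose the adversary is idle, so that $P_k=F_k$. Then $h(P_*)=\mu_*+b(\rho)$, and data processing at this threshold gives
$$J(P_j,h(P_*))\ge d\big(\Phi(\Delta_j+b(\rho))\big).$$
As $\Delta_j\downarrow2b(\rho)$ this stays bounded away from zero, whereas $J_j\to0$ by (1) and Lemma 6.

### 5.3 Gaussian Rewards with Unknown Attack Probability

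Let $\mathcal V$ consist of all unit-variance Gaussian instances with any $\rho\in[0,1/2)$ and $\Delta_{\min}>2b(\rho)$. For $\nu\in\mathcal V$, let $\tilde J_j$ be the infimum of $\mathrm{KL}(P,Q)$ over $r\in[0,1/2)$, $m,m_*\in\mathbb R$ and $P,Q$ such that
$$\begin{gathered}P\in C_\rho(F_j),\qquad Q\in C_r(\mathcal N(m,1)),\\ m>m_*+2b(r),\qquad C_r(\mathcal N(m_*,1))\cap C_\rho(F_*)\ne\emptyset.\end{gathered}\tag{3}$$

**Theorem 7.** *For every $\nu\in\mathcal V$ and $j\ne i^*$, we have $D_j(\mathcal C)=\tilde J_j$ and $0<d(p_j)\le\tilde J_j\le d(1-\rho)$. Every $\gamma$-reliable algorithm satisfies*
$$\sup_{\text{stationary attacks}}\ \liminf_{T\to\infty}\frac{\mathbb EN_j(T)}{\log T}\ge\frac\gamma{\tilde J_j}.$$

So rob-IMED is optimal for each arm, although here the worst attack may depend on the arm. As $\Delta_j\to\infty$, we have $p_j\to1-\rho$ and hence $\tilde J_j\to\mathrm{kl}(1-\rho,1/2)$. For known $\rho>0$, data processing at $(\mu_j+\mu_*)/2$ gives $\liminf J_j\ge\mathrm{kl}(1-\rho,\rho)$, which is strictly larger. Not knowing $\rho$ thus leaves the Gaussian threshold unchanged, but strictly increases the optimal constant for large gaps.

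## 6 Conclusion

We determined the leading regret constant under adaptive unbounded attacks, for distribution-free rewards and for a broad collection of reward families, together with its trade-off against the regret tail. Efficient implementations of rob-IMED and explicit lower-order terms for it remain open. So does the optimal constant for classes in which one arm carries information about another, where Theorem 3 applies but need not be tight.

# Supplementary Materials

## A Technical Lemmas

Suppose a function $\psi\ge0$ satisfies $\mathbb E[\psi(X_t)\mid\mathcal G_t]\le1$ whenever $I_t=k$. Then
$$\prod_{t'\le t:\ I_{t'}=k}\psi(X_{t'})\tag{4}$$
is a nonnegative supermartingale starting at $1$. So is any mixture of such products. By Ville's inequality, such a process ever reaches the level $e^w$ with probability at most $e^{-w}$.

**Proof of Lemma 1:** When $I_t=i^*$, we have $\mathbb P(X_t<x_*\mid\mathcal G_t)\le1/2$. For each $q\in[\frac12,1]$, we may therefore use in (4) the function equal to $2q$ below $x_*$ and to $2(1-q)$ elsewhere. Mix uniformly over $q$. If $S\ge n/2$ of the first $n$ observations are below $x_*$, the mixture equals
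$$2\int_{1/2}^12^nq^S(1-q)^{n-S}dq\ \ge\ \int_0^12^nq^S(1-q)^{n-S}dq=\frac{2^n}{(n+1)\binom nS}\ \ge\ \frac{e^{n\,d(S/n)}}{n+1}.$$
The first inequality compares the integrand at $q$ and $1-q$. The second is the entropy bound on $\binom nS$. If $W_0>w\ge0$, this shows that the mixture exceeds $e^w$ at some time. ∎

**Lemma 2.** *Let $\varphi$ take values in $[0,1]$, with $\mathbb E[\varphi(X_t)\mid\mathcal G_t]\le v$ whenever $I_t=k$. For $a,m>0$,*
$$\mathbb P(\exists n\ge m:\hat P_{k,n}\varphi\ge v+a)\le e^{-2ma^2}.$$

**Proof:** By Hoeffding's lemma, we may use $\psi=\exp(4a(\varphi-v)-2a^2)$ in (4). On the stated event, the product reaches $e^{2ma^2}$. ∎

The next lemma shows that the empirical law approaches $\mathcal S_k$, even if it does not converge.

**Lemma 3.** *For every open $O\supseteq\mathcal S_k$ there are $c_1,c_2>0$ such that, under every attack confined to $\mathcal S$ and for all $m>0$,*
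$$\mathbb P(\exists n\ge m:\hat P_{k,n}\notin O)\le c_1e^{-c_2m}.$$

**Proof:** By the Hahn–Banach theorem, each point outside $\mathcal S_k$ belongs to an open set of the form $\{P:P\varphi>\sup_{Q\in\mathcal S_k}Q\varphi+a\}$, with $a>0$ and $\varphi$ continuous and $[0,1]$-valued. Finitely many such sets cover the compact set $\mathcal M\setminus O$. Apply Lemma 2 to each. ∎

**Lemma 4.** *Let $W=\max_k\sup_n\inf_{Q\in C_\rho(F_k)}e_{k,n}(Q)$. Under every attack, $\mathbb P(W>w)\le Ke^{-w}$ for all $w\ge0$.*

**Proof:** Fix $k$, $n$ and a possible empirical distribution $p$ of $n$ points on the cells of $\Pi_n$. The cell probabilities of laws in $C_\rho(F_k)$ form the compact convex set $\Gamma$ of probability vectors $q$ with $q(A)\ge(1-\rho)F_k(A)$ for all cells $A$. Let $q^\circ$ minimize $\mathrm{KL}(p,\cdot)$ over $\Gamma$. We claim that
$$\mathbb P(\hat P_{k,n}\text{ has cell probabilities }p)\le e^{-n\mathrm{KL}(p,q^\circ)}.\tag{5}$$

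If the minimum is infinite, convexity gives a cell $A$ with $p(A)>0$ and $q(A)=0$ for all $q\in\Gamma$. The event then has probability zero. Otherwise, differentiating along the segment from $q^\circ$ to $q\in\Gamma$ gives
$$\sum_{A:\,p(A)>0}q(A)\frac{p(A)}{q^\circ(A)}\le1 .$$
So in (4) we may take $\psi=p(A)/q^\circ(A)$ on cells with $p(A)>0$, and $\psi=0$ elsewhere. On the event in (5), the product after $n$ pulls is $e^{n\mathrm{KL}(p,q^\circ)}$. This proves (5).

There are at most $(n+1)^{\lceil\sqrt n\rceil-1}$ choices of $p$. Summing (5) over those with $n\mathrm{KL}(p,q^\circ)>g(n)+w$, and then over $n$ and $k$, gives
$$\mathbb P(W>w)\le Ke^{-w}\sum_{n\ge1}(n+1)^{-2}\le Ke^{-w}.\qquad∎$$

**Lemma 5.** *If $n_l\to\infty$, $P^l\to P$ and $Q^l\to Q$ in $\mathcal M$, then $\liminf_l\mathrm{KL}_{n_l}(P^l,Q^l)\ge\mathrm{KL}(P,Q)$.*

**Proof:** The Donsker–Varadhan formula states that $\mathrm{KL}(P,Q)=\sup_\varphi\{P\varphi-\log Qe^\varphi\}$, over bounded continuous $\varphi$ (Dupuis and Ellis 1997, Lemma 1.4.3). Fix such a $\varphi$, and let $\omega_n$ be its largest oscillation on a cell of $\Pi_n$. Uniform continuity gives $\omega_n\to0$. Applying the formula on the finite set of cells, with one value of $\varphi$ from each cell, yields
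$$\mathrm{KL}_{n_l}(P^l,Q^l)\ge P^l\varphi-\log Q^le^\varphi-2\omega_{n_l}.$$
Let $l\to\infty$ and take the supremum over $\varphi$. ∎

The last two lemmas are used for the lower bounds.

**Lemma 6.** *Let $Q\in C_r(F)$ and $\zeta=\mathrm{TV}(F,G)<r$. There is $Q'\in C_r(G)$ such that $\mathrm{KL}(P,Q')\le\mathrm{KL}(P,Q)-\log(1-\zeta/r)$ for all $P$.*

**Proof:** Write $Q=(1-r)F+rH$, and put $Q'=(1-r)(F\vee G)+(r-(1-r)\zeta)H$. This is a probability measure in $C_r(G)$, and $Q'\ge(1-\zeta/r)Q$. ∎

We call moving all mass at $\pm\infty$ to $0$ *folding*. Folding preserves membership in $C_r(F)$ for any $F$ on $\mathbb R$. By data processing, folding both arguments does not increase $\mathrm{KL}$.

**Lemma 7.** *Let $P$ be a stationary attack on $\nu\in\mathcal V$, let $j\ne i^*$, and let $Q\in\mathcal A_j$ satisfy $Q_k=P_k$ for all $k\ne j$. Every $\gamma$-reliable algorithm has $\liminf_T\mathbb E_PN_j(T)/\log T\ge\gamma/\mathrm{KL}(P_j,Q_j)$.*

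**Proof:** After folding, $Q$ is a stationary attack on an instance in $\mathcal V$ with optimal arm $j$. Let $E=\{N_j(T)\le T/2\}$. Reliability gives $\mathbb P_P(E)\to1$ and $\mathbb P_Q(E)=\mathcal O(T^{-\beta})$ for each $\beta<\gamma$. The chain rule and data processing (Garivier, Ménard and Stoltz 2019) give
$$\mathbb E_PN_j(T)\,\mathrm{KL}(P_j,Q_j)\ge\mathrm{kl}(\mathbb P_P(E),\mathbb P_Q(E))\ge\mathbb P_P(E)\log\frac1{\mathbb P_Q(E)}-\log2 .$$
Divide by $\log T$, let $T\to\infty$, and then let $\beta\uparrow\gamma$. ∎

## B Proof of Theorems 1 and 2

The map $x\mapsto\hat P_{k,n}((-\infty,x))$ is nondecreasing and left-continuous. Hence $U_k(t)\ge x$ if and only if $x$ satisfies the inequality defining $U_k(t)$. In particular, $U_*(t)\ge x_*$ whenever $f(t)\ge W_0$.

Suppose arm $j\ne i^*$ is pulled in a round $K<t\le T$ with $f(t)\ge W_0$, and let $n=N_j(t-1)$. Then $U_j(t)\ge x_*$. So either $\hat P_{j,n}((-\infty,x_*))\le p_j-a_j$, or
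$$nd_j\le f(T)+\log(n+1)\le f(T)+\varepsilon d_jn+\log\frac1{\varepsilon d_j}.$$
The last step uses $\log y\le y-1$ at $y=\varepsilon d_j(n+1)$, together with $\varepsilon d_j\le1$. The second alternative means that $n\le n_j(T)$.

Each value of $n$ occurs in at most one pull of arm $j$. Therefore
$$N_j(T)\le1+\#\{t\ge2:f(t)<W_0\}+n_j(T)+V_j,\tag{6}$$
where $V_j$ counts the $n\ge1$ with $\hat P_{j,n}((-\infty,x_*))\le p_j-a_j$. When $I_t=j$, we have $\mathbb P(X_t\ge x_*\mid\mathcal G_t)\le1-p_j$. So Lemma 2 applies to the indicator of $[x_*,\infty)$.

**Upper-bounding $\bar R_T$:** Lemma 2 gives $\mathbb EV_j\le\sum_{n\ge1}e^{-2na_j^2}\le1/(2a_j^2)$. Lemma 1 gives
$$\mathbb E\,\#\{t\ge2:f(t)<W_0\}\le\sum_{t\ge2}e^{-f(t)}\le\int_1^\infty e^{-\sqrt{\log t}}\,\frac{dt}t=2 .$$
Substituting into (6) proves the finite-time bound in Theorem 1. The asymptotic bound follows by letting $T\to\infty$ and then $\varepsilon\downarrow0$.

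**Upper-bounding $R_T$:** By Lemmas 1 and 2, with probability at least $1-\delta$ we have $W_0\le\log(2/\delta)$ and $V_j\le\log(2K/\delta)/(2a_j^2)$ for all $j\ne i^*$. This event does not depend on $T$. On it, the first two terms of (6) total at most $(2/\delta)^{1/\gamma}$. This proves Theorem 2. ∎

## C Proof of Corollary 1

Here $x_*=\mu_*-\sigma b(\rho)$, which gives the formula for $p_j$. Assumption 1 is then equivalent to $\Delta_{\min}>2\sigma b(\rho)$, which is the stated condition.

If the condition fails, the best two arms are at total variation distance $2\Phi(\Delta_{\min}/(2\sigma))-1\le\rho/(1-\rho)$. By (1), a stationary attack can give them the same observed law. The instance and its exchanged version then generate identically distributed histories. Every pull costs at least $\Delta_{\min}$ in one of the two, so their pseudo-regrets sum to at least $\Delta_{\min}T$. ∎

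## D Proof of Theorems 3 and 4

Fix $j\ne i^*$ and $0<D<D_j(\mathcal S)$. No constant in this proof depends on the attack.

**Lower-bounding $Z_j$:** We claim that there are open sets $O_j\supseteq\mathcal S_j$ and $O_*\supseteq\mathcal S_*$, an integer $n_0$, and $c>0$ with the following property. For all $n,n'\ge n_0$, $P_j\in O_j$, $P_*\in O_*$ and $Q\in\mathcal A_j$,
$$\mathrm{KL}_n(P_j,Q_j)-\frac{g(n)}n\ge D\quad\text{or}\quad\mathrm{KL}_{n'}(P_*,Q_*)-\frac{g(n')}{n'}\ge c.\tag{7}$$

Suppose not. For each $l$, take a counterexample with $n_0=l$, $c=1/l$, and the $1/l$-neighborhoods of $\mathcal S_j$ and $\mathcal S_*$. By compactness, a subsequence converges to some $P_j\in\mathcal S_j$, $P_*\in\mathcal S_*$ and $Q\in\mathrm{cl}\,\mathcal A_j$. Since $g(n)=o(n)$, Lemma 5 gives $\mathrm{KL}(P_j,Q_j)\le D$ and $\mathrm{KL}(P_*,Q_*)=0$. This contradicts $D<D_j(\mathcal S)$.

Let $\tau\ge n_0$ be the least integer such that $\hat P_{j,n}\in O_j$ and $\hat P_{*,n}\in O_*$ for all $n\ge\tau$. By Lemma 3, $\tau$ has an exponential tail. Write $n=N_j(t-1)$ and $n'=N_*(t-1)$. Then (7) gives
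$$Z_j(t)\ge\min\{Dn,cn'\}\qquad\text{whenever }n,n'\ge\tau.\tag{8}$$

**Upper-bounding $N_j(T)$:** The product set $\mathcal C$ is contained in $\mathcal A_{i^*}$. Hence $Z_*(t)\le W$ for all $t$, with $W$ as in Lemma 4. If arm $j$ is pulled in a round $K<t\le T$, it follows that
$$Z_j(t)+f(n)\le W+f(n').\tag{9}$$
Put $c_0=\sup_{x\ge1}[f(x)-cx/2]_+<\infty$ and $L=\tau+2(W+c_0)/c$. There are two cases.

- If $n'\le L$, then (9) gives $n\le f^{-1}(W+f(L))$.
- If $n'>L$, then $n'\ge\tau$ and $cn'>W+c_0+cn'/2\ge W+f(n')\ge Z_j(t)$. By (8), either $n<\tau$ or $Dn\le Z_j(t)\le W+f(T)$.

Applying this to the last pull of arm $j$ up to time $T$, we obtain for all $T$
$$N_j(T)\le\frac{f(T)}D+Y,\qquad Y=1+\tau+\frac WD+f^{-1}(W+f(L)).\tag{10}$$
The random variable $Y$ does not depend on $T$.

**Upper-bounding the tail of $Y$:** The variables $\tau$, $W$ and $L$ have exponential tails. For large $y$, Lemma 4 gives
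$$\mathbb P\big(f^{-1}(W+f(L))>y\big)\le\mathbb P(L>\log^2y)+K\exp\big(-f(y)+f(\log^2y)\big).$$
The first term decays faster than any power of $y$. In the second, $f(\log^2y)=\mathcal O(\log\log y)$. So there is a constant $M_0$ with
$$\mathbb P(Y>y)\le M_0\,y^{-\gamma}e^{-\frac12\sqrt{\log y}}\qquad(y\ge1).\tag{11}$$

The right side of (11) is integrable for every $\gamma\ge1$. Taking expectations in (10), letting $T\to\infty$, and then letting $D\uparrow D_j(\mathcal S)$ proves Theorem 3.

By (11), we also have $Y=\mathcal O((K/\delta)^{1/\gamma})$ with probability at least $1-\delta/K$. For each arm choose $D$ with $1/D$ sufficiently close to $1/D_j(\mathcal S)$, and take a union bound in (10). The term $\sqrt{\log T}$ is at most an arbitrarily small multiple of $\log T$ plus a constant. This proves Theorem 4. ∎

## E Proof of Theorem 5

Let $P$ be the stated attack. Fix $j\ne i^*$ and $x\in(x_*,x_*+1)$. We build an instance $\nu'$ with the same $\rho$ in which arm $j$ is optimal.

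By maximality of $x_*$, we have $P_*((-\infty,x))>1/2$. Define $(1-\rho)F_*'$ by deleting the highest mass $\rho$ from $P_*$, splitting an atom if necessary. Then $P_*\in C_\rho(F'_*)$ and
$$(1-\rho)F_*'((-\infty,x))=\min\{1-\rho,\ P_*((-\infty,x))\}>\tfrac12 .$$
For $k\ne j,i^*$, keep $F_k'=F_k$. These arms satisfy $(1-\rho)F_k'((-\infty,x))\ge p_k>1/2$.

For arm $j$, let $p=P_j((-\infty,x))=(1-\rho)F_j((-\infty,x))\in(\frac12,1)$. For $0<\zeta<1-2\rho$ and $y>x$, put
$$Q_j=\frac{1-\zeta}2P_j\big(\cdot\mid(-\infty,x)\big)+\frac{1-\zeta}2P_j\big(\cdot\mid[x,\infty)\big)+\zeta\delta_y ,$$
where $\delta_y$ is the point mass at $y$. Define $(1-\rho)F_j'$ by lowering the first coefficient by $\rho$. Then $Q_j\in C_\rho(F_j')$ and $(1-\rho)F_j'([x,\infty))>1/2$.

All these laws have finite means, and for large $y$ the mean of $F'_j$ is the largest. The inequalities above then show that $\nu'$ satisfies Assumption 1. Moreover,
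$$\mathrm{KL}(P_j,Q_j)\le d(p)-\log(1-\zeta).$$
Apply Lemma 7, and let $\zeta\downarrow0$ and $x\downarrow x_*$. Since $F_j$ has no atom at $x_*$, we have $p\to p_j$. Thus $\liminf_T\mathbb EN_j(T)/\log T\ge\gamma/d(p_j)$. Multiply by $\Delta_j$ and sum over $j$. ∎

## F Proof of Theorem 6

**Constructing alternatives:** Let $P\in\mathcal C$, let $G\in\mathcal F$ satisfy $\ell(G)>h(P_*)$, and let $Q_j\in C_\rho(G)$. Choose $G_*\in\mathcal F$ with $P_*\in C_\rho(G_*)$ and $u(G_*)<\ell(G)$. Since $C_\rho(G_*)$ meets $C_\rho(F_*)$, Assumption 3(a) gives
$$\ell(G)>u(G_*)\ge\ell(F_*)>u(F_k)\qquad(k\ne i^*).$$
Replacing $F_j$ by $G$ and $F_*$ by $G_*$ therefore gives an instance of the class with optimal arm $j$. So replacing $P_j$ by $Q_j$ in $P$ gives a point of $\mathcal A_j$, and
$$D_j(\{P\})\le J(P_j,h(P_*)).\tag{12}$$
If $P$ is a stationary attack, Lemma 7 also gives, for every $\gamma$-reliable algorithm,
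$$\liminf_{T\to\infty}\frac{\mathbb E_PN_j(T)}{\log T}\ge\frac{\gamma}{J(P_j,h(P_*))}.\tag{13}$$

**Verifying Assumption 2:** Let $(P,Q)$ be feasible in (2) for $\mathcal S=\mathcal C$. Take instances whose observed laws converge to $Q$. Along a subsequence, the clean laws of arms $j$ and $i^*$ converge to some $G,G_*\in\mathrm{cl}\,\mathcal F$, with $Q_j\in C_\rho(G)$ and $P_*\in C_\rho(G_*)$.

Since $\rho<1/2$, (1) shows that $G_*$ is not singular to $F_*$. So $G_*\in\mathcal F$ by Assumption 3(c). If also $G\in\mathcal F$, continuity and Assumption 3(a) give
$$\ell(G)\ge u(G_*)\ge h(P_*),\qquad u(G_*)\ge\ell(F_*)>u(F_j).\tag{14}$$

The feasible set in (2) is compact and $\mathrm{KL}$ is lower semicontinuous. So if $D_j(\mathcal C)=0$, some feasible pair has $P_j=Q_j$. Then $C_\rho(G)$ meets $C_\rho(F_j)$, which forces $G\in\mathcal F$ as before. Now (14) contradicts Assumption 3(a). Hence $D_j(\mathcal C)>0$.

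**Lower-bounding $D_j$:** From now on assume $u(F_*)<\sup\ell$, and fix $G'\in\mathcal F$ with $\ell(G')>u(F_*)$. Note that $h_*\le h(P_*)\le u(F_*)$. Take a feasible pair $(P,Q)$, with $G$ as above.

First suppose $G\in\mathcal F$. We claim that
$$\mathrm{KL}(P_j,Q_j)\ge J(P_j,h(P_*))\ge J_j .$$
The second inequality holds because $J$ is nondecreasing in its second argument. The first is immediate if $\ell(G)>h(P_*)$. Otherwise (14) gives $\ell(G)=h(P_*)<\sup\ell$, and the claim follows from Assumption 3(b) and Lemma 6.

Next suppose $G\notin\mathcal F$. By Assumption 3(c), there is a set $A$ with $F_j(A)=1$ and $G(A)=0$. Then $P_j(A)\ge1-\rho$ and $Q_j(A)\le\rho$. Two applications of data processing give
$$\mathrm{KL}(P_j,Q_j)\ge\mathrm{kl}(1-\rho,\rho)\ge\mathrm{KL}\big((1-\rho)F_j+\rho G',\ \rho F_j+(1-\rho)G'\big)\ge J_j .$$
If $P_j$ is itself singular to $G$, we can choose $A$ with $P_j(A)=1$. In that case
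$$\mathrm{KL}(P_j,Q_j)\ge\log(1/\rho)\ge\mathrm{KL}\big(P_j,\ \rho P_j+(1-\rho)G'\big)\ge J(P_j,h(P_*)).$$

Thus $D_j(\mathcal C)\ge J_j$. For the attacks in part 2, these bounds and (12) give $D_j(\{P\})=J(P_j,h(P_*))$. Theorem 3 and (13) now prove part 2.

**One attack for all arms:** Fix $\zeta>0$. For each $j\ne i^*$, choose $G_j\in\mathcal F$ with $\ell(G_j)>h_*$, together with $P_j\in C_\rho(F_j)$ and $Q_j\in C_\rho(G_j)$, such that $\mathrm{KL}(P_j,Q_j)\le J_j+\zeta$. By definition of $h_*$, there are $G_*\in\mathcal F$ and $P_*\in C_\rho(F_*)\cap C_\rho(G_*)$ with $u(G_*)<\min_{j\neq i^*}\ell(G_j)$.

After folding, $P$ is a stationary attack with $J(P_j,h(P_*))\le J_j+\zeta$ for every $j\ne i^*$. Let $\zeta\downarrow0$. Then (12) gives $D_j(\mathcal C)\le J_j$, and (13) gives the lower bound in part 1. ∎

## G Proof of Corollary 2

In case 1, condition (a) follows from (1) and the definition of $\kappa$. For (b), mix $F$ with a small amount of a member with larger mean. Condition (c) is vacuous. The moment class is weakly compact by tightness and lower semicontinuity of the moment, and its mean is continuous by uniform integrability.

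In case 2, $\ell$ and $u$ are quantiles at fixed levels of continuous, strictly increasing CDFs, so they are weakly continuous. Suppose $\ell(F)>x>u(G)$. Since $b_0>0$, the mean of $F$ is larger than that of $G$. Also $(1-\rho)F((x,\infty))>1/2$ and $(1-\rho)G((-\infty,x))>1/2$, so the two neighborhoods are disjoint. This proves (a). Translation of a density is continuous in $L^1$, which proves (b).

For (c), pass to a subsequence along which the location and scale converge in $[-\infty,\infty]$ and $[0,\infty]$. If the limiting scale is finite, the limit law is a member of $\mathcal F$ or a point mass. If it is infinite, the limit law is carried by $\{\pm\infty\}$. All limits outside $\mathcal F$ are thus singular to every atomless law on $\mathbb R$. For a location family they are $\delta_{\pm\infty}$, which are singular to every law on $\mathbb R$. This also proves the last two statements of the corollary. ∎

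## H Proof of Theorem 7

**Constructing alternatives:** Take a feasible point of (3), and choose $P_*\in C_r(\mathcal N(m_*,1))\cap C_\rho(F_*)$. Fold $P$, $Q$ and $P_*$. Put $P_j=P$, and for $k\ne j,i^*$ let $P_k$ be the translate of $P_*$ by $-\Delta_k$. This defines a stationary attack on $\nu$.

Consider the Gaussian instance with attack probability $r$, mean $m$ on arm $j$, and mean $m_*-\Delta_k$ on each arm $k\ne j$. It belongs to $\mathcal V$ and has optimal arm $j$. It can produce $Q$ on arm $j$ and $P_k$ on every other arm. This gives $D_j(\mathcal C)\le\tilde J_j$, and Lemma 7 gives the stated lower bound.

**Bounding $\tilde J_j$:** The law $P_*$ puts mass at least $1/2$ below $m_*+b(r)$, and at least $1/2$ above $x_*=\mu_*-b(\rho)$. It also gives positive mass to every open interval. Hence $m_*+b(r)\ge x_*$, and so $m-b(r)>x_*$. Therefore $Q((-\infty,x_*))\le1/2$, while $P((-\infty,x_*))\ge p_j>1/2$. Data processing gives $\tilde J_j\ge d(p_j)>0$.

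For the upper bound, take $r\in(\rho,1/2)$, $m_*=\mu_*$ and $G=\mathcal N(m,1)$ with $m>\mu_*+2b(r)$. The laws $P=(1-\rho)F_j+\rho G$ and $Q=rF_j+(1-r)G$ are feasible, and $\mathrm{KL}(P,Q)\le\mathrm{kl}(1-\rho,r)$. Letting $r\uparrow1/2$ gives $\tilde J_j\le d(1-\rho)$.

**Lower-bounding $D_j(\mathcal C)$:** Let the tuples $(P,Q)$ be feasible in (2), and take instances whose observed laws converge to $Q$. Along a subsequence, their attack probabilities converge to $r\in[0,1/2]$, and the means of arms $j$ and $i^*$ converge to $m,m_*\in[-\infty,\infty]$. The limit $m_*$ is finite. Otherwise $P_*$ would have mass at least $1/2$ at infinity, although $P_*(\mathbb R)\ge1-\rho>1/2$.

If $m=+\infty$, then $Q_j(\mathbb R)\le1/2$ and $P_j(\mathbb R)\ge1-\rho$. So $\mathrm{KL}(P_j,Q_j)\ge d(1-\rho)\ge\tilde J_j$.

Otherwise $m$ is finite. Since $b(r)\to\infty$ as $r\uparrow1/2$, we have $r<1/2$ and $m\ge m_*+2b(r)$. All other constraints in (3) hold for $(P_j,Q_j)$. Replacing $m$ by $m+\zeta$, with $\zeta>0$, makes the inequality strict.

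- If $r>0$, Lemma 6 shows that this replacement increases the divergence by at most $o(1)$ as $\zeta\downarrow0$.
- If $r=0$, then $Q_j=\mathcal N(m,1)$. We may assume $\mathrm{KL}(P_j,Q_j)<\infty$, so that $P_j$ is a law on $\mathbb R$ with finite mean $\bar\mu$. Then
$$\mathrm{KL}(P_j,\mathcal N(m+\zeta,1))=\mathrm{KL}(P_j,Q_j)+\zeta^2/2-\zeta(\bar\mu-m).$$

In both cases, letting $\zeta\downarrow0$ gives $\mathrm{KL}(P_j,Q_j)\ge\tilde J_j$. Hence $D_j(\mathcal C)=\tilde J_j$. ∎
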